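\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TF}{\mathsf{TF}}
\newcommand{\Attn}{\mathsf{Attn}}

\title{Bypassing the Convex Analysis: A Short Proof that\\
Looped Transformers Learn In-context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear looped Transformers are a basic model of in-context learning. Chen, Li, Liang, Shi, and Song proved that $T$ loops solve a linear vector generation task with error at most $|\alpha|\exp(-\frac{T}{2\kappa})$, where $\alpha$ is the query and $\kappa$ is the condition number of the examples. Their proof reduces the network to gradient descent and then quotes a convergence theorem for smooth, strongly convex functions. In this paper, we derive the bound from the definition of attention in a few lines. Substituting the labels into the attention scores shows that each loop multiplies a shifted hidden state by one fixed symmetric matrix, as in the classical Richardson iteration. The error is then $|\alpha|$ times a weighted average of numbers in $[0,(1-1/\kappa)^T]$. The argument uses no result from optimization, and it gives the sharp bound $|\alpha|(1-1/\kappa)^T\le|\alpha|\exp(-\frac{T}{\kappa})$ for the same network under the same hypotheses.
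\end{abstract}

\section{INTRODUCTION}

Large Language Models built on the Transformer \cite{vsp17} can pick up a new task from a few examples in the prompt while their weights stay fixed. This is called In-Context Learning (ICL) \cite{bmr20}. One proposed explanation is that the forward pass runs an optimization algorithm on the examples \cite{vnr23,acds23}.

Looped Transformers, which apply one layer repeatedly, are a natural setting for this explanation. Gatmiry et al.\ \cite{gsr24a} showed that an optimally trained linear looped Transformer runs preconditioned gradient descent, with a guarantee that needs exponentially many examples in the number of loops. Chen, Li, Liang, Shi, and Song \cite{cll25} then gave an explicit network for a vector generation task, with an error bound that depends on the examples only through their condition number. Their proof combines a simulation theorem, a reduction to parameter error, smoothness and strong convexity estimates, and a general convergence theorem from \cite{gg23}.

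This leads to the question we address:
\begin{center}
{\it Can the error of the looped Transformer be read directly from its attention scores?}
\end{center}

We show that it can, and that the direct computation also gives a better bound.

\begin{theorem}[Main result. Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Suppose the in-context examples have condition number $\kappa$ and the query is $\alpha$. After $T$ loops, the linear looped Transformer of \cite{cll25} has prediction error at most
\[
|\alpha|\,(1-1/\kappa)^T\le|\alpha|\exp(-T/\kappa).
\]
Up to the factor $-\alpha$, its hidden states are the gradient descent iterates for least squares.
\end{theorem}

Theorem~\ref{thm:informal} contains the main theorem of \cite{cll25}, whose bound is $|\alpha|\exp(-\frac{T}{2\kappa})$. The proof rests on one identity. Each label is $y_i=\langle x_i,\theta^*\rangle$, so the attention score between the query token $(q,\alpha)$ and the example token $(x_i,y_i)$ is
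\[
\langle x_i,q\rangle+\alpha y_i=\langle x_i,\,q+\alpha\theta^*\rangle .
\]
A loop therefore acts linearly on $q+\alpha\theta^*$. The component of this vector along $\theta^*$ is the signed prediction error.

\subsection{Our Contributions}
\begin{itemize}
\item We prove the main theorem of \cite{cll25} by evaluating one row of the attention matrix (Lemma~\ref{lem:layer}) and iterating (Theorem~\ref{thm:main}). The only outside facts used are that a symmetric matrix has an orthonormal eigenbasis and that $1-x\le e^{-x}$.
\item The proof computes the error exactly. This doubles the exponent in the bound and shows that the factor $(1-1/\kappa)^T$ is optimal for this network (Corollary~\ref{cor:tight}).
\end{itemize}

\subsection{Roadmap}
Section~\ref{sec:related} credits the earlier work on which we draw. Section~\ref{sec:pre} recalls the task and the model. Section~\ref{sec:main} contains the whole proof and compares it with previous arguments. Section~\ref{sec:error} records two consequences, and Section~\ref{sec:conclusion} concludes.

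\section{RELATED WORK}\label{sec:related}

\subsection{In-context Learning}
Garg et al.\ \cite{gtlv22} proposed studying ICL on simple function classes, including linear functions. Von Oswald et al.\ \cite{vnr23} constructed a linear attention layer that takes one gradient step, and Ahn et al.\ \cite{acds23} connected trained linear attention with preconditioned gradient descent.

\subsection{Looped Transformer}
Transformers with weights shared across depth go back to \cite{dgv19}, and \cite{ylnp24} trained them on in-context tasks. For in-context linear regression they are analyzed in \cite{gsr24a,gsr24b}, with an improved analysis in \cite[Appendix A.3]{hwl25}. The vector generation task, the network studied here, and its interpretation as gradient descent are all due to \cite{cll25}. That construction is discussed in the recent surveys \cite{ldd26,l26}. We know of no other published proof of its error bound.

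\subsection{Linear Error Recursions}
Gradient descent on a quadratic with Hessian $H$ is Richardson's iteration \cite{r11}, and it is textbook material that a step of size $\eta$ multiplies the error vector by $I-\eta H$ \cite[Section 5.2]{b24}. This idea has already been used for Transformers that predict a scalar label. The closest results are the matrix power formula for the loss in \cite{gsr24a}, the product formula for the output in \cite[Lemma 4]{gsr24b}, and the eigenvalue-by-eigenvalue error formula in \cite[Section 4.2]{ccxd26}. We claim no novelty for the recursion or its diagonalization. Our contribution is to obtain it straight from the attention scores of \cite{cll25}, which makes the rest of their argument unnecessary.

\section{PRELIMINARY}\label{sec:pre}

This section restates the setting of \cite{cll25}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$, and $\circ$ denote the Euclidean inner product, the Euclidean norm, and the entrywise product. For a matrix $A$, the transpose is $A^\top$, while $A^T$ is the $T$-th power. We use the convention $0^0=1$.

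\subsection{In-context Learning}

\begin{definition}[In-context task]\label{def:task}
Let $X=[x_1,\dots,x_n]^\top\in\R^{n\times d}$ with $X^\top X$ invertible. Let $\theta^*\in\R^d$ be a hidden unit vector, and let $y:=X\theta^*$. Given $X$, $y$, and a query $\alpha\in\R$, the model outputs a vector $v\in\R^d$. Its prediction error is $|\langle v,\theta^*\rangle-\alpha|$.
\end{definition}

\begin{definition}[Condition number]\label{def:kappa}
Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $X^\top X$, with orthonormal eigenvectors $u_1,\dots,u_d$. The condition number is $\kappa:=\lambda_1/\lambda_d$.
\end{definition}

\subsection{Linear Looped Transformer}

\begin{definition}[Linear attention]\label{def:attn}
For $Z\in\R^{(n+1)\times(d+1)}$, let
\[
\Attn(Z;Q,P):=(M\circ(ZQZ^\top))ZP,
\]
where
\[
M:=\begin{bmatrix}\mathbf 0_{n\times n}&\mathbf 0_{n\times1}\\ \mathbf 1_{1\times n}&0\end{bmatrix},
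\qquad Q:=I_{d+1},
\qquad P:=\begin{bmatrix}I_d&\mathbf 0_{d\times1}\\ \mathbf 0_{1\times d}&0\end{bmatrix}.
\]
\end{definition}

\begin{definition}[Linear looped Transformer]\label{def:loop}
With step size $\eta:=1/\lambda_1$, let
\[
Z^{(0)}:=\begin{bmatrix}X&y\\ \mathbf 0_{1\times d}&\alpha\end{bmatrix},
\qquad
Z^{(t+1)}:=Z^{(t)}-\eta\,\Attn(Z^{(t)};Q,P).
\]
The hidden state $q^{(t)}\in\R^d$ consists of the first $d$ entries of the last row of $Z^{(t)}$. The output after $T$ loops is $\TF(Z^{(0)};Q,P):=-q^{(T)}$.
\end{definition}

\begin{remark}
These are the parameters of the main theorem of \cite{cll25} (Theorem 4.5 there), which takes $Q$ and $P$ from Lemma 4.1 of that paper and the step size $1/\lambda_1$ from its Theorem 5.8. That paper also assumes that $\alpha\ne0$ and that $\theta^*$ is uniform on the unit sphere. Our proof covers every $\alpha$ and every unit vector $\theta^*$.
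\end{remark}

\subsection{Linear Regression with Gradient Descent}
The next definition serves only to interpret the hidden states. The error bound does not use it.

\begin{definition}[Gradient descent]\label{def:gd}
The gradient descent iterates for the loss $\frac12\|X\theta-y\|_2^2$ are $\theta^{(0)}:=\mathbf 0_d$ and $\theta^{(t+1)}:=\theta^{(t)}-\eta X^\top(X\theta^{(t)}-y)$.
\end{definition}

\section{ERROR COMPUTATION IN LOOPED TRANSFORMER}\label{sec:main}

We first evaluate one layer and then iterate it.

\begin{lemma}[Single layer]\label{lem:layer}
For every $q\in\R^d$, we have
\[
\Attn\left(\begin{bmatrix}X&y\\ q^\top&\alpha\end{bmatrix};Q,P\right)
=\begin{bmatrix}\mathbf 0_{n\times d}&\mathbf 0_{n\times1}\\ g^\top&0\end{bmatrix},
\qquad\text{where } g=X^\top X(q+\alpha\theta^*).
\]
\end{lemma}

\begin{proof}
The mask $M$ makes the first $n$ rows zero, and $P$ makes the last column zero. The remaining block is the sum of the $x_i$ weighted by their attention scores:
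\[
g=\sum_{i=1}^n x_i\,(x_i^\top q+\alpha y_i)
=\sum_{i=1}^n x_ix_i^\top(q+\alpha\theta^*)
=X^\top X(q+\alpha\theta^*),
\]
where the first step uses $Q=I_{d+1}$, the second uses $y_i=x_i^\top\theta^*$, and the third uses $\sum_i x_ix_i^\top=X^\top X$.
\end{proof}

\begin{theorem}[Main result. Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
In the setting of Section~\ref{sec:pre}, for every integer $T\ge0$, we have
\[
|\langle\TF(Z^{(0)};Q,P),\theta^*\rangle-\alpha|
\le|\alpha|\Big(1-\frac1\kappa\Big)^T
\le|\alpha|\exp\Big(-\frac T\kappa\Big)
\le|\alpha|\exp\Big(-\frac T{2\kappa}\Big).
\]
Moreover, $q^{(t)}=-\alpha\theta^{(t)}$ for every $t\ge0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:layer}, every loop leaves $X$, $y$, and $\alpha$ in place, and
\begin{equation}\label{eq:step}
q^{(t+1)}=q^{(t)}-\eta X^\top X(q^{(t)}+\alpha\theta^*).
\end{equation}
Adding $\alpha\theta^*$ to both sides shows that a loop multiplies $q^{(t)}+\alpha\theta^*$ by $I_d-\eta X^\top X$. Hence
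\begin{align}
\alpha-\langle\TF(Z^{(0)};Q,P),\theta^*\rangle
&=\langle q^{(T)}+\alpha\theta^*,\theta^*\rangle\notag\\
&=\alpha\,\langle(I_d-\eta X^\top X)^T\theta^*,\theta^*\rangle\notag\\
&=\alpha\sum_{j=1}^d\langle u_j,\theta^*\rangle^2\Big(1-\frac{\lambda_j}{\lambda_1}\Big)^T,\label{eq:exact}
\end{align}
where the first step uses $\|\theta^*\|_2=1$, the second uses $q^{(0)}=\mathbf 0_d$, and the third expands $\theta^*$ in the basis $u_1,\dots,u_d$. The weights $\langle u_j,\theta^*\rangle^2$ sum to $1$, and $0\le1-\lambda_j/\lambda_1\le1-1/\kappa\le e^{-1/\kappa}$ for all $j\in[d]$. This proves the bounds.

The last claim holds at $t=0$. If it holds at $t$, then Eq.~\eqref{eq:step} and $X\theta^*=y$ give $q^{(t+1)}=-\alpha(\theta^{(t)}-\eta X^\top(X\theta^{(t)}-y))=-\alpha\theta^{(t+1)}$.
\end{proof}

\paragraph{Comparison with Previous Works.}
Lemma~\ref{lem:layer} is the single layer formula of \cite[Lemma 4.1]{cll25} with $y=X\theta^*$ substituted, proved from one row rather than by block multiplication. Table~\ref{tab:compare} shows what this early substitution saves. It also avoids the lost factor of $2$: the general theorem quoted in \cite{cll25} contracts the \emph{squared} distance to $\theta^*$ by $1-1/\kappa$ per step, whereas the distance itself contracts by that factor.

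\begin{table}[ht]
\centering
\caption{Steps in the two proofs of the error bound. Statement numbers in the middle column refer to the arXiv version of \cite{cll25}.}\label{tab:compare}
\smallskip
\begin{tabular}{l|l|l}
\hline
\textbf{Step} & \textbf{In \cite{cll25}} & \textbf{Here}\\
\hline
Output of one layer & Lemma 4.1 & Lemma~\ref{lem:layer}\\
Expansion in an eigenbasis & Lemma 5.4 & Eq.~\eqref{eq:exact}\\
Simulation of gradient descent & Theorem 4.2 & not needed\\
Reduction to parameter error & Lemmas 4.3, 4.4 & not needed\\
Smoothness of the loss & Lemma 5.3 & not needed\\
Strong convexity of the loss & Lemma 5.5 & not needed\\
Convergence theorem quoted from \cite{gg23} & Lemma 5.6, Theorem 5.8 & not needed\\
\hline
\end{tabular}
\end{table}

One could also shorten \cite{cll25} by replacing its convex analysis with the textbook treatment of quadratics. That route reaches the same rate as ours. However, it still matches the hidden states with a second sequence, derives the error recursion for that sequence, bounds an operator norm, and returns to the prediction error by Cauchy--Schwarz. Our proof of the bound follows one sequence and uses only equalities until its final comparison of scalars. The related formulas for label prediction concern a different network, in which the example tokens also change. There, \cite[Lemma 4]{gsr24b} carries two recursions through an induction, and \cite{ccxd26} first identifies the tokens with gradient descent iterates.

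\section{ERROR CONVERGENCE}\label{sec:error}

The proof of the main theorem is complete. This section gives two consequences.

\subsection{Tightness of the Rate}

\begin{corollary}\label{cor:tight}
Fix $X$ and $\alpha$. If $\theta^*=u_d$, the prediction error after $T$ loops equals $|\alpha|(1-1/\kappa)^T$. If $\theta^*$ is uniform on the unit sphere, the expected prediction error is at least $\frac{|\alpha|}{d}(1-1/\kappa)^T$.
\end{corollary}

\begin{proof}
If $\theta^*=u_d$, only the term $j=d$ of the sum in Eq.~\eqref{eq:exact} remains, and its weight is $1$. If $\theta^*$ is uniform, each weight has mean $1/d$ by symmetry. All terms of the sum are nonnegative, so we may drop those with $j<d$.
\end{proof}

\subsection{Number of Examples}
It is remarked informally in \cite{cll25} that $O(d)$ Gaussian examples suffice. A standard estimate, which we use only here, supplies explicit constants.

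\begin{fact}[Corollary 5.35 in \cite{v12}]\label{fac:gauss}
Let $X\in\R^{n\times d}$, with $n\ge d$, have independent $\mathcal N(0,1)$ entries, and let $s\ge0$. With probability at least $1-2e^{-s^2/2}$, all singular values of $X$ lie in $[\sqrt n-\sqrt d-s,\ \sqrt n+\sqrt d+s]$.
\end{fact}

\begin{corollary}
Let $X$ be as in Fact~\ref{fac:gauss}, with $n\ge16d$. With probability at least $1-2e^{-n/32}$, the prediction error is at most $|\alpha|(8/9)^T$, simultaneously for all $T$, all $\alpha$, and all unit vectors $\theta^*$.
\end{corollary}

\begin{proof}
Take $s=\sqrt n/4$ in Fact~\ref{fac:gauss}. The singular values then lie in $[\sqrt n/2,\,3\sqrt n/2]$, so $\kappa\le9$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{CONCLUSION}\label{sec:conclusion}

We have given a short, self-contained proof of the main theorem of \cite{cll25}. The attention scores depend on the query token only through $q+\alpha\theta^*$, and each loop multiplies this vector by $I_d-\eta X^\top X$. This yields the exact prediction error, from which both the original bound and its sharp form follow.

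\end{document}
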